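# A SHARP REGULARITY THRESHOLD FOR PARAMETER-INDEPENDENT INNER PRODUCTS IN PERIODIC DIFFUSION EQUATIONS, WITH APPLICATIONS TO IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation theory of Banks and Kunisch lets the inner product of the state space depend on the unknown parameter. We study when this dependence can be removed for $v_t=a_q(x)\Delta v$ on a torus, with state space $H^s$, $0\le s<1$. If the uniformly positive coefficient depends smoothly on finitely many parameters, with values in the Hölder–Zygmund class $\mathcal C^{1-s}$, then one equivalent inner product makes all the semigroups quasi-contractive. This fails if the bound defining the class is relaxed by any unbounded nondecreasing factor, even for coefficients in every Besov space $B^{1-s}_{r,\infty}$, $r<\infty$. For symmetric lacunary families we give a necessary and sufficient condition. In $L^2$ we construct a one-parameter family for which every fixed equivalent inner product, on suitably chosen subspaces and data, yields least-squares estimates with a wrong limit point, although the parameter-dependent scheme converges.

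## 1. Introduction

Estimating the porosity or heat capacity of a medium leads to equations of the form

$$k_q(x)v_t=\Delta v,\qquad\text{that is,}\qquad v_t=a_q(x)\Delta v,\quad a_q=1/k_q, \tag{1.1}$$

in which $q$ is to be recovered from observations. The natural energy $\int k_qv^2$ then contains the unknown. Banks and Kunisch [2] allow for this by letting the inner product, and hence the Galerkin projections, vary with $q$. They also point out the computational advantage of a Gram matrix that is independent of $q$. In [2, § 7] they remark that the dependence is essential for their Example 4.2 when $k$ contains parameters. Equation (1.1) in one dimension is a case of that example.

The remark concerns the natural inner product, and it leaves open whether some other inner product, possibly nonlocal, could serve for all $q$ at once. We call such an inner product *common*. We show that its existence is governed by a regularity threshold. We use periodic boundary conditions in dimension $d$ and the state space $H^s$, where

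$$0\le s<1,\qquad \alpha=1-s.$$

The state space of [2, Example 4.2] corresponds to $s=0$.

In § 2 we recall why a common inner product on $L^2$ gives convergent identification schemes. In § 3 we construct one on $H^s$ for every uniformly positive, smooth, finite-dimensional family in $\mathcal C^\alpha$. More generally, the family may lie in the Triebel–Lizorkin space $F^\alpha_{r,\infty}$ with $r\ge2$ and $\alpha r>d$. For $s=0$ this covers nowhere differentiable coefficients for which no weighted $L^2$ inner product is common.

The lower bounds are in § 4. For symmetric lacunary families we characterize existence exactly. We then construct a one-parameter family with no common inner product. Its coefficient misses $\mathcal C^\alpha$ by an arbitrarily slowly growing factor and belongs to $B^\alpha_{r,\infty}$ for all $r<\infty$. In § 5 we show, for $s=0$, that this obstruction can make parameter estimates converge to a wrong value.

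Earlier work that we know of either prescribes the inner product, treats a single generator, or allows nonquadratic functionals. Banks and Ito [1] assume a uniform Gårding inequality in a given space. Maz'ya and Verbitsky [10] characterize accretivity of second-order operators with rough coefficients in the usual $L^2$ inner product. Le Merdy [9] determines when one bounded analytic semigroup is contractive in an equivalent Hilbert norm. That question is trivial for each single equation (1.1). Hante and Sigalotti [7] construct common Lyapunov functionals for switched systems, but these need not be quadratic. Kato's theorem [8], that a maximal accretive operator and its adjoint have the same fractional domains of order below $\frac12$, restricts the families that can have a common inner product. It does not cover the endpoint studied here.

Several of our tools are borrowed. Renorming by an observability Gramian is standard for one semigroup; see [6, Prop. 5.1]. Our observation operator is a version of Bony's resonant product [4], and Lemma 3.1 is in the spirit of the commutator estimates of [5]. The subspaces in § 5 use the familiar link between essential numerical range and spectral pollution [3]. The point of our construction is that one Gramian, computed for the heat equation, supplies the missing dissipation for the whole family.

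We write $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with normalized measure, and $\mathcal P$ for the trigonometric polynomials. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to $L^2$, and $\|\cdot\|_r$ to $L^r$. The $H^\nu$ norm is $|u|_\nu=|\Lambda^\nu u|$, where $\Lambda=(1-\Delta)^{1/2}$. Fix smooth even functions $\varphi_0,\varphi\ge0$, supported in $|\xi|\le2$ and $\frac12\le|\xi|\le2$ respectively, such that $\sum_{j\ge0}\varphi_j^2=1$, where $\varphi_j=\varphi(2^{-j}\cdot)$ for $j\ge1$. Put $D_j=\varphi_j(D)^2$. The norms of $F^\alpha_{r,\infty}$ and $B^\alpha_{r,\infty}$ are, respectively,

$$\Big\|\sup_j2^{j\alpha}|D_jf(\cdot)|\Big\|_r\qquad\text{and}\qquad\sup_j2^{j\alpha}\|D_jf\|_r .$$

For $r=\infty$ both spaces equal $\mathcal C^\alpha$, which is the Hölder class if $\alpha<1$ and the Zygmund class if $\alpha=1$. Constants $c$ may change from line to line and never depend on $q$. Function spaces are real except in § 4.

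## 2. The identification problem and its approximation

We use the following hypotheses. The first is assumed throughout.

**(A1)** The functions $a_q$, $q\in Q$, are continuous, and $0<a_-\le a_q\le a_+<\infty$.

**(A2)** $Q$ is a compact metric space and $q\mapsto a_q\in C(\mathbb T)$ is continuous.

**(A3)** The spaces $X^N\subset H^2$ are finite-dimensional, and $\operatorname{dist}_{H^2}(z,X^N)\to0$ for each $z\in H^2$.

The operator $A(q)=a_q\Delta$, with domain $H^2$, is self-adjoint and nonpositive for the *weighted inner product* $\int uv/a_q$. Let $T(t;q)$ be its semigroup.

DEFINITION 2.1. An inner product $\langle\cdot,\cdot\rangle_*$ on $H^s$, equivalent to the usual one, is *common* for the family $\{a_q\}$ if there is an $\omega$ such that

$$|T(t;q)z|_*\le e^{\omega t}|z|_*\qquad(z\in H^s,\ t\ge0,\ q\in Q).$$

For $s=0$ this is equivalent to $\langle A(q)u,u\rangle_*\le\omega|u|_*^2$ for $u\in H^2$. Stability in the examples of [2] is derived from an inequality of this kind.

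For the rest of this section let $s=0$. Let $P^N(q)$ be the orthogonal projection onto $X^N$, taken either in the weighted inner product (the *weighted scheme*) or in one equivalent inner product independent of $q$ (a *fixed scheme*). Put $A^N(q)=P^N(q)A(q)|_{X^N}$ and, for $u_0\in L^2$,

$$u(t;q)=T(t;q)u_0,\qquad u^N(t;q)=e^{tA^N(q)}P^N(q)u_0 .$$

Given a continuous criterion $J$ on $Q\times C([0,t_1];L^2)$, consider the following problems.

**(ID)** Minimize $J(q,u(\cdot\,;q))$ over $Q$.

**(ID$^N$)** Minimize $J(q,u^N(\cdot\,;q))$ over $Q$.

The next result is the linear case of the theory in [2], adapted to (A3). We include the short proof.

PROPOSITION 2.1. *Assume* (A1)–(A3). *For the weighted scheme, and for the fixed scheme of any common inner product on $L^2$, the problems* (ID$^N$) *have solutions. Every limit point of a sequence of such solutions solves* (ID).

*Proof.* Existence follows from continuity and compactness. In both cases the dissipativity inequality passes to $A^N(q)$. Hence $e^{tA^N(q)}P^N(q)$ is bounded uniformly in $N$, $q$ and $t\le t_1$.

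Let $q^N\to\bar q$, and suppose first that $u_0\in\operatorname{Dom}A(\bar q)^2$. Then $u=u(\cdot\,;\bar q)$ belongs to $C^1([0,t_1];H^2)$. Let $R^N$ be the $H^2$-orthogonal projection onto $X^N$. The function $e=u^N(\cdot\,;q^N)-R^Nu$ satisfies

$$\dot e=A^N(q^N)e+P^N(q^N)\{A(q^N)R^Nu-R^N\dot u\}.$$

The term in braces tends to zero uniformly in $t$, and $e(0)\to0$. Thus $u^N(\cdot\,;q^N)\to u(\cdot\,;\bar q)$ uniformly. By density this holds for every $u_0\in L^2$.

The same estimate without projections shows that $q\mapsto u(\cdot\,;q)$ is continuous. The approximate criteria therefore converge uniformly on $Q$, which proves the assertion. ∎

## 3. Construction of a common inner product

We impose a factorization condition on the dyadic pieces of the coefficients.

**(F)** There are an exponent $2\le r\le\infty$ with $\alpha r>d$, a separable real Hilbert space $E$, and measurable functions $\gamma_q,h_j:\mathbb T\to E$ such that, almost everywhere,

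$$D_ja_q(x)=2^{-j\alpha}(\gamma_q(x),h_j(x))_E,\qquad |h_j(x)|_E\le1,$$

and $\sup_q\|\gamma_q\|_{L^r(E)}<\infty$.

Corollary 3.1 will verify (F) for smooth finite-dimensional families. Assuming (F), define

$$g_i=\sum_{l\ge0,\ |l-i|\le2}2^{-l\alpha}h_l,\qquad Cw=\sum_{i\ge1}g_i\,D_iw,$$

so that $|g_i(x)|_E\le c2^{-i\alpha}$. Our Gramian is

$$W(u,v)=\int_0^\infty\langle Ce^{\tau\Delta}\Delta u,\ Ce^{\tau\Delta}\Delta v\rangle_{L^2(E)}\,d\tau . \tag{3.1}$$

THEOREM 3.1. *Assume* (A1) *and* (F), *and let $\varepsilon>0$. The inner product*

$$\langle u,v\rangle_*=\langle u,v\rangle_s+\varepsilon W(u,v)$$

*satisfies $|u|_s^2\le|u|_*^2\le(1+c\varepsilon)|u|_s^2$ and extends continuously to $L^2\times H^2$. There is an $\omega$, independent of $q$, such that*

$$\langle A(q)u,u\rangle_*\le-\tfrac14a_-|u|_{s+1}^2+\omega|u|_s^2\qquad(u\in H^2). \tag{3.2}$$

*In particular, this inner product is common on $H^s$.*

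For the proof, fix $q$ and $u\in\mathcal P$. Write $a=a_q$, $w=\Delta u$, $\delta=\frac12(\alpha-d/r)>0$, and

$$x_j=2^{j(s+1)}|\varphi_j(D)u|,\qquad U=|u|_{s+1},\qquad G=|Cw|,\qquad Z=\sum_{j\ge0}2^{-j\delta}x_j .$$

Then $x_j\le cU$ and $|D_jw|\le c2^{j\alpha}x_j$. Splitting the sum defining $Z$ at a large index gives, for every $\eta>0$,

$$Z\le\eta U+c_\eta|u|_s. \tag{3.3}$$

The quantity $G$ need not be bounded by $cU$. The purpose of $W$ is to control it.

LEMMA 3.1. *Let $j\ge0$ and $m(\xi)=\mu(2^{-j}\xi)$, where $\mu$ is smooth and supported in $|\xi|\le2$. Let $\|\mu\|$ be its $C^{d+2}$ norm. Then*

$$|m(D)(aw)-a\,m(D)w|\le c\|\mu\|\,2^{j(\alpha-\delta)}(U+G).$$

*Proof.* By (F) and Bernstein's inequality, $\|D_la\|_\infty\le c2^{-2l\delta}$. Hence $a$ is Hölder continuous with exponent $\delta$, uniformly in $q$. The convolution kernel $K$ of $m(D)$ satisfies

$$\int_{\mathbb R^d}|K(y)||y|^\delta\,dy\le c\|\mu\|2^{-j\delta}.$$

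Put $w'=\sum_{i\le j+3}D_iw$. Since $|w'|\le c2^{j\alpha}U$, the commutator applied to $w'$ obeys the required bound.

For $w''=w-w'$ we have $m(D)w''=0$. If $i\ge j+4$ and $|l-i|>2$, the Fourier supports give $m(D)(D_la\,D_iw)=0$. Consequently

$$m(D)(aw'')=m(D)f,\qquad f=\Big(\gamma_q,\sum_{i\ge j+4}g_iD_iw\Big)_E .$$

The sum differs from $Cw$ by $j+3$ terms, each of norm at most $cU$. Thus $\|f\|_p\le c(G+(j+1)U)$, where $1/p=1/2+1/r$. The Hausdorff–Young and Hölder inequalities give $|m(D)f|\le c\|\mu\|2^{jd/r}\|f\|_p$. Since $d/r=\alpha-2\delta$, the lemma follows. ∎

*Proof of Theorem 3.1.* For $f\in L^2$ and $\tau>0$,

$$|Ce^{\tau\Delta}\Delta f|\le c\sum_{i\ge1}e^{-\tau4^i/8}\,2^{i(s+1)}|\varphi_i(D)f| . \tag{3.4}$$

Since $2^{i+l}/(4^i+4^l)\le2^{-|i-l|}$, integration gives

$$|W(f,v)|\le c\sum_{i,l}2^{-|i-l|}\,2^{is}|\varphi_i(D)f|\;2^{ls}|\varphi_l(D)v| .$$

By Young's inequality for sequences, the right side is at most $c|f|_s|v|_s$. Because $s<1$, it is also at most $c|f||v|_{2s}$. This proves the norm equivalence and the extension. It now suffices to prove (3.2) for $u\in\mathcal P$.

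We first estimate $\langle aw,u\rangle_s=\sum_j\langle aw,D_j\Lambda^{2s}u\rangle$. For $j\ge1$ put

$$m_j(\xi)=\varphi_j(\xi)(1+|\xi|^2)^{s/2}/|\xi| .$$

The $j$th term equals $-\langle m_j(D)(aw),m_j(D)w\rangle$. Lemma 3.1 applies with $\|\mu\|\le c2^{-j\alpha}$, and $|m_j(D)w|\le cx_j$. This term is therefore at most

$$-a_-|m_j(D)w|^2+c2^{-j\delta}x_j(U+G).$$

The lemma with $m=\varphi_0$ bounds the term $j=0$ by $cx_0(U+G)$. Since $\sum_{j\ge1}|m_j(D)w|^2\ge U^2-c|u|_s^2$, we obtain

$$\langle aw,u\rangle_s\le-a_-U^2+c(U+G)Z+c|u|_s^2 . \tag{3.5}$$

We next estimate $W(aw,u)$. Let $y(\tau)=Ce^{\tau\Delta}w$. Multiplication by $a$ commutes with multiplication by $g_i$, so

$$Ce^{\tau\Delta}\Delta(aw)=a\,y'(\tau)+e(\tau),\qquad e(\tau)=\sum_{i\ge1}g_i\,[D_ie^{\tau\Delta}\Delta,\,a]\,w .$$

The function $y$ decays exponentially, and hence

$$\int_0^\infty\langle ay',y\rangle\,d\tau=-\tfrac12\langle ay(0),y(0)\rangle\le-\tfrac12a_-G^2 . \tag{3.6}$$

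For the multiplier $D_ie^{\tau\Delta}\Delta$, Lemma 3.1 applies with $\|\mu\|\le c4^ie^{-\tau4^i/8}$. Together with (3.4), this gives

$$|e(\tau)|\le c(U+G)\sum_{i\ge1}2^{-i\delta}4^ie^{-\tau4^i/8},\qquad |y(\tau)|\le c\sum_{l\ge1}e^{-\tau4^l/8}x_l .$$

Therefore

$$\int_0^\infty|e||y|\,d\tau\le c(U+G)\sum_{i,l}\frac{2^{-i\delta}4^i}{4^i+4^l}\,x_l\le c(U+G)Z . \tag{3.7}$$

Combining (3.5)–(3.7), we find

$$\langle aw,u\rangle_*\le-a_-U^2-\tfrac12\varepsilon a_-G^2+c(1+\varepsilon)(U+G)Z+c|u|_s^2 .$$

The right side is at most $-\frac12a_-U^2+c_\varepsilon Z^2+c|u|_s^2$, and (3.3) gives (3.2).

Finally, for $z\in H^2$ the orbit $T(t;q)z$ is continuous in $H^2$ for $t\ge0$ and differentiable in $H^2$ for $t>0$. Thus (3.2) and Gronwall's inequality give the bound of Definition 2.1 for such $z$. It extends to $H^s$ by density. ∎

COROLLARY 3.1. *Assume* (A1). *Let $Q$ be a compact subset of a Euclidean space. Suppose that $q\mapsto a_q$ is a $C^\infty$ map from a neighborhood of $Q$ into $F^\alpha_{r,\infty}$, where $2\le r\le\infty$ and $\alpha r>d$. Then the family has a common inner product on $H^s$. In particular this holds for smooth maps into $\mathcal C^\alpha$.*

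*Proof.* Multiply by a cutoff in $q$ and expand in a real Fourier series on a cube containing its support. On $Q$ this gives $a_q=\sum_n\theta_n(q)f_n$, with $|\theta_n|\le1$ and $\sum_n\|f_n\|_{F^\alpha_{r,\infty}}<\infty$.

Put $\Gamma_n(x)=\sup_j2^{j\alpha}|D_jf_n(x)|$ and $\Gamma=\sum_n\Gamma_n\in L^r$. In $E=\ell^2$, with $0/0=0$, define

$$h_j=\big(2^{j\alpha}D_jf_n/\sqrt{\Gamma_n\Gamma}\,\big)_n,\qquad\gamma_q=\big(\theta_n(q)\sqrt{\Gamma_n\Gamma}\,\big)_n .$$

Then $|h_j|_E\le1$ and $|\gamma_q|_E\le\Gamma$, so (F) holds. ∎

*Remark* 3.1. For $s=0$ the corollary applies to the Weierstrass family

$$a_q=1+\frac q2\sum_{j\ge1}2^{-j}\cos2^jx_1,\qquad|q|\le1 .$$

No inner product $\int\rho uv$ with $\rho>0$ and $\rho,1/\rho\in L^\infty$ is common for this family. Indeed, the inequality $\int\rho\,u\Delta u\le c|u|^2$ is preserved when $\rho$ is mollified. For smooth $\rho$, the choice $u=\rho^{-1/2}$ gives $\int|\nabla\rho|^2/\rho^2\le4c\int\rho^{-1}$. The inequality therefore forces $\rho\in H^1$. Applied to both $\rho$ and $\rho a_1$, this would give $a_1\in H^1$, which is false.

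## 4. Examples: Families with no common inner product

In this section functions are complex-valued, real forms are complexified, and forms are linear in the first variable. For use in § 5 we allow degenerate forms.

Let $\mathcal B$ be a set of real continuous functions $b$ with $\|b\|_\infty\le\frac12$. A bounded nonnegative Hermitian form $V$ on $H^s$ is a *Lyapunov form for $\mathcal B$* if there is an $\omega\ge0$ such that

$$\liminf_{t\downarrow0}\frac{V(e^{ta\Delta}u,e^{ta\Delta}u)-V(u,u)}t\le2\omega|u|_s^2 \tag{4.1}$$

for all $u\in\mathcal P$, for $a=1$, and for $a=1\pm b$ with $b\in\mathcal B$. A common inner product for these coefficients is a nonzero Lyapunov form.

Given such a form, write $V(u,v)=\langle u,Sv\rangle$, where $S:H^s\to H^{-s}$ is bounded. On $\mathcal P$ define

$$\sigma(u,v)=-\langle\Delta u,Sv\rangle-\langle Su,\Delta v\rangle+2\omega\langle u,v\rangle_s .$$

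By (4.1) with $a=1$,

$$0\le\sigma(u,u)\le c|u|_s|u|_{s+2}. \tag{4.2}$$

Let $\mathcal H$ be the Hilbert space obtained from $(\mathcal P,\sigma)$ by factoring out null vectors and completing. We keep the symbol $\sigma$ for its inner product.

LEMMA 4.1. (i) *If $v\in\mathcal P$, then $Sv\in L^2$. Moreover $|\langle g,Sv\rangle|\le c_vR^{-\alpha}|g|$ whenever $g\in L^2$ has Fourier support in $|n|\ge R\ge1$.*

(ii) *If $v\in\mathcal P$, $\lambda\ge1$, $|v|_s\le\lambda^{-1}$ and $|v|_{s+2}\le\lambda$, then $\sigma(v,v)\le c$ and $|Sv|\le c\lambda^{-\alpha}$.*

(iii) *For each $b\in\mathcal B$ there is a self-adjoint contraction $B$ on $\mathcal H$ such that*

$$\sigma(u,Bv)=-\langle b\Delta u,Sv\rangle-\langle Su,b\Delta v\rangle\qquad(u,v\in\mathcal P).$$

*Proof.* Let $\Pi_l$ be the Fourier projection onto $2^l\le|n|<2^{l+1}$. The Cauchy–Schwarz inequality for $\sigma$ gives

$$|\langle\Delta u,Sv\rangle|\le\sigma(u,u)^{1/2}\sigma(v,v)^{1/2}+c|u|_s|v|_{s+2}.$$

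Taking $u$ in the range of $\Pi_l$ and using (4.2), we get

$$|\Pi_lSv|\le c2^{-l\alpha}\{\sigma(v,v)^{1/2}+2^{-l}|v|_{s+2}\}.$$

This proves (i). In (ii), the bound on $\sigma(v,v)$ follows from (4.2), and the last estimate controls the blocks with $2^l\ge\lambda$. The frequencies $|n|<2\lambda$ contribute at most $c\lambda^s|Sv|_{-s}\le c\lambda^{s-1}$.

For (iii), nonnegativity of $V$ shows that the numerator in (4.1) is at least $2\operatorname{Re}\langle e^{ta\Delta}u-u,Su\rangle$. Since $Su\in L^2$, it follows that $\operatorname{Re}\langle a\Delta u,Su\rangle\le\omega|u|_s^2$. With $a=1\pm b$, this says that the Hermitian form on the right side of (iii) lies between $-\sigma$ and $\sigma$. ∎

We test these forms on wave packets. Let $e_j(x)=\exp(\mathrm i2^jx_1)$. For $\psi\in\mathcal P$ with Fourier support in $|n|\le2^{j-1}$, put

$$u_j[\psi]=2^{j\alpha}(-\Delta)^{-1}(e_j\psi).$$

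Then $|u_j[\psi]|_s\le c2^{-j}|\psi|$ and $|u_j[\psi]|_{s+2}\le c2^j|\psi|$. By Lemma 4.1(ii),

$$\sigma(u_j[\psi],u_j[\psi])\le c|\psi|^2,\qquad|Su_j[\psi]|\le c2^{-j\alpha}|\psi|, \tag{4.3}$$

with $c$ independent of $j$ and $\psi$. For fixed $\psi,v\in\mathcal P$ we have

$$\sigma(u_j[\psi],v)=2^{j\alpha}\langle e_j\psi,Sv\rangle+o(1)\qquad(j\to\infty), \tag{4.4}$$

$$\sigma(u_j[\psi],Bv)=2^{j\alpha}\langle be_j\psi,Sv\rangle-\langle Su_j[\psi],b\Delta v\rangle . \tag{4.5}$$

Our first result shows that factorization is necessary for symmetric lacunary families. The condition that appears is the classical one describing Schur multipliers [11, Chap. 5].

THEOREM 4.1. *Let $Q$ be any set, and let the real numbers $\beta_j(q)$ satisfy $\sum_{j\ge1}|\beta_j(q)|2^{-j\alpha}\le\frac12$. Put*

$$b_q=\sum_{j\ge1}\beta_j(q)\,2^{-j\alpha}\cos2^jx_1 .$$

*The family consisting of $1$ and all $1\pm b_q$ has a common inner product on $H^s$ if and only if there are bounded families $\{\gamma_q\}$, $\{h_j\}$ in a Hilbert space such that*

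$$\beta_j(q)=(\gamma_q,h_j)\qquad(j\ge1,\ q\in Q). \tag{4.6}$$

*Proof.* We have $D_0(1\pm b_q)=1$ and $D_j(1\pm b_q)=\pm\beta_j(q)2^{-j\alpha}\cos2^jx_1$ for $j\ge1$. Thus (4.6) gives (F) with $r=\infty$, after adding one coordinate for $j=0$ and rescaling. Sufficiency follows from Theorem 3.1.

Conversely, let $V$ be a nonzero Lyapunov form. Choose $v,\psi\in\mathcal P$ with $\langle\psi,Sv\rangle=2$, and write $u_j=u_j[\psi]$. For $j\ge j_0$, with $j_0$ independent of $q$, equation (4.5) reads

$$\beta_j(q)=\sigma(u_j,B_qv)+\langle Su_j,b_q\Delta v\rangle-\sum_{l\ge1}\beta_l(q)2^{-l\alpha}\rho_{lj}, \tag{4.7}$$

where

$$\rho_{lj}=2^{j\alpha}\big\langle(e_j\cos2^lx_1-\tfrac12\delta_{lj})\psi,\ Sv\big\rangle .$$

If $j_0$ is large, the first function in this pairing has Fourier support in $|n|\ge2^{j-2}$. Lemma 4.1(i) then gives $|\rho_{lj}|\le c$. By (4.3), (4.7) and the summability hypothesis, the numbers $\beta_j(q)$ are uniformly bounded.

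Each of the three terms in (4.7) is now the inner product of a bounded vector depending only on $j$ with a bounded vector depending only on $q$. The spaces are $\mathcal H$, $L^2$ and $\ell^2$. In the last case the vectors are $(2^{-l\alpha/2}\rho_{lj})_l$ and $(-2^{-l\alpha/2}\beta_l(q))_l$. Take the direct sum, add a coordinate for each $j<j_0$, and take real parts. This gives (4.6). ∎

*Example* 4.1. *One parameter and infinitely many parameters.* Let $\eta_j\ge0$ and $\sum\eta_j2^{-j\alpha}\le\frac12$.

If $\beta_j(q)=q\eta_j$ with $|q|\le1$, a common inner product exists exactly when $(\eta_j)\in\ell^\infty$.

Suppose instead that the amplitudes vary independently, so that $\beta_j(q)=q_j$ with $|q_j|\le\eta_j$. Then a common inner product exists exactly when $(\eta_j)\in\ell^2$. For sufficiency, take $\gamma_q=q$ and the unit vectors $h_j$ of $\ell^2$. For necessity, average over the points $q=(\pm\eta_1,\dots,\pm\eta_n,0,\dots)$:

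$$\sum_{j\le n}\eta_j^2=\operatorname{Ave}\Big(\gamma_q,\sum_{j\le n}q_jh_j\Big)\le c\Big(\sum_{j\le n}\eta_j^2\Big)^{1/2}.$$

Taking $\eta_j$ to be a small multiple of $j^{-1/2}$ gives a compact subset of $\mathcal C^\alpha$ with no common inner product. Thus Corollary 3.1 does not extend to arbitrary compact sets of function parameters.

Lacunary series do not distinguish $F^\alpha_{r,\infty}$ from $B^\alpha_{r,\infty}$. The next example does, by means of an obstruction involving pairs of scales.

THEOREM 4.2. *Let $1\le M_0\le M_1\le\cdots$ tend to infinity. There is a real continuous function $b$, with $\|b\|_\infty\le\frac12$, such that*

$$\|D_jb\|_\infty\le M_j2^{-j\alpha}\quad(j\ge0),\qquad b\in B^\alpha_{r,\infty}\quad(1\le r<\infty), \tag{4.8}$$

*and such that, for every $0<\theta\le1$, the only Lyapunov form for $\{\theta b\}$ is zero. In particular, the family $1+qb$, $|q|\le\theta$, has no common inner product on $H^s$.*

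*Proof.* *Step* 1: *the coefficient.* Let $\mathcal X$ be the countable set of real trigonometric polynomials $\chi$ with rational coefficients and $\int\exp(\chi^2)<2$. It is bounded in every $L^r$, $r<\infty$. Choose $\chi_l\in\mathcal X$, $l\ge5$, so that:

- $\chi_l$ has Fourier support in $|n|\le l$;
- $\|\chi_l\|_\infty\le\min(l,M_{l-1})$;
- every element of $\mathcal X$ occurs infinitely often.

This is possible because $0\in\mathcal X$ and each fixed $\chi$ meets the first two conditions for all large $l$. Put

$$b=\kappa\Big(\mu\cos x_1+\sum_{l\ge5}2^{-l\alpha}\chi_l\cos2^lx_1\Big),\qquad\kappa>0 .$$

We choose the number $\mu$ so that all level sets of $b$ have measure zero. Level sets belonging to two different values of $\mu$ meet inside a level set of $\cos x_1$, which is null. Hence only countably many values of $\mu$ are excluded.

Only the terms of the series with $|l-j|\le1$ contribute to $D_jb$. Thus (4.8) and $\|b\|_\infty\le\frac12$ hold for all small $\kappa$. The rest of the argument works for every such $\kappa$, so we may take $\theta=1$. Let $V$ be a Lyapunov form for $\{b\}$.

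*Step* 2: *limits of wave packets.* For each $\chi\in\mathcal X$, fix a free ultrafilter on $\{j:\chi_j=\chi\}$. Let $\Xi_\chi\psi$ be the weak limit of $u_j[\psi]$ in $\mathcal H$ along this ultrafilter. By (4.3), $\Xi_\chi$ extends to a linear map $L^2\to\mathcal H$ whose norm is bounded independently of $\chi$. We claim that

$$\sigma(\Xi_\chi\psi,Bv)-\sigma(\Xi_\chi(b\psi),v)=\frac\kappa2\langle\chi\psi,Sv\rangle\qquad(\psi\in L^2,\ v\in\mathcal P). \tag{4.9}$$

By continuity we may assume $\psi\in\mathcal P$. The last term of (4.5) tends to zero by (4.3). Let $b^L\in\mathcal P$ be obtained by truncating the series for $b$ at $l=L$. For large $j$ with $\chi_j=\chi$, we split $2^{j\alpha}\langle be_j\psi,Sv\rangle$ into three parts.

By (4.4), the contribution of $b^L$ is $\sigma(u_j[b^L\psi],v)+o(1)$.

The term $l=j$ contributes $\frac\kappa2\langle(1+e_j^2)\chi\psi,Sv\rangle$, which tends to $\frac\kappa2\langle\chi\psi,Sv\rangle$.

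For $l>L$, $l\ne j$, the function $e_j\psi\chi_l\cos2^lx_1$ has Fourier support in $|n|\ge2^{j-2}$ once $j$ is large. By Lemma 4.1(i), these terms contribute at most $c_v|\psi|\sum_{l>L}l2^{-l\alpha}$.

Passing to the limit in $j$ and then letting $L\to\infty$ proves (4.9).

*Step* 3: *orthogonality.* In (4.9), take $v=u_j[\psi']$ and pass to the limit along the ultrafilter of $\chi'\in\mathcal X$. The right side tends to zero by (4.3). Hence

$$\sigma(\Xi_\chi\psi,B\,\Xi_{\chi'}\psi')=\sigma(\Xi_\chi(b\psi),\Xi_{\chi'}\psi')\qquad(\psi,\psi'\in L^2).$$

Since $B$ is self-adjoint, interchanging the two packets shows that the left side also equals $\sigma(\Xi_\chi\psi,\Xi_{\chi'}(b\psi'))$. The bounded operator $\Xi_{\chi'}^*\Xi_\chi$ on $L^2$ therefore commutes with multiplication by $b$, and so with its spectral projections. Consequently, if $I,I'$ are disjoint intervals and $\psi,\psi'$ vanish outside $b^{-1}(I)$ and $b^{-1}(I')$ respectively, then

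$$\sigma(\Xi_\chi\psi,\Xi_{\chi'}\psi')=0\qquad\text{for all }\chi,\chi'\in\mathcal X. \tag{4.10}$$

*Step* 4: *the form vanishes.* Fix $v\in\mathcal P$ and $M>0$, and put $f=Sv$. The distribution of $b$ has no atoms. We can thus partition $\mathbb T$ into finitely many sets $\Omega_k=b^{-1}(I_k)$, with disjoint intervals $I_k$, each set having measure less than $e^{-M^2}$.

The function $M1_{\Omega_k}$ satisfies $\int\exp(M^21_{\Omega_k})<2$. By Jensen's inequality, its Fejér means satisfy the integral condition defining $\mathcal X$. They are bounded by $M$ and converge to $M1_{\Omega_k}$ in measure. After a small perturbation of their coefficients, we obtain $\chi^{(k)}\in\mathcal X$ with

$$\int_{\Omega_k}\chi^{(k)}(x)|f(x)|^2dx\ge\frac M2\int_{\Omega_k}|f(x)|^2dx .$$

Apply (4.9) with $\chi=\chi^{(k)}$ and $\psi=\psi_k=1_{\Omega_k}f$, and sum over $k$. By (4.10), both $\sum_k\Xi_{\chi^{(k)}}\psi_k$ and $\sum_k\Xi_{\chi^{(k)}}(b\psi_k)$ are orthogonal sums. Each therefore has norm at most $c|f|$, with $c$ independent of $M$. It follows that

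$$\frac{\kappa M}4|f|^2\le c\,\sigma(v,v)^{1/2}|f| .$$

Since $M$ is arbitrary, $Sv=0$. This holds for every $v\in\mathcal P$, so $V=0$. ∎

## 5. An identification problem

We return to real spaces and take $s=0$. Let $b$ be given by Theorem 4.2, and put

$$Q=[-1,1],\qquad a_q=1+qb .$$

With $M_j=j+1$, for example, these coefficients are Hölder continuous of every order less than one. We consider a single exact measurement, and the criterion

$$J=|\langle u(t_1;q),\psi\rangle-y(q^*)|^2,\qquad y(q)=\langle T(t_1;q)u_0,\psi\rangle . \tag{5.1}$$

THEOREM 5.1. *For every inner product $\langle\cdot,\cdot\rangle_*$ on $L^2$ equivalent to the usual one, there are increasing finite-dimensional spaces $X^N$ with union $\mathcal P$, a time $t_1>0$, functions $u_0,\psi\in L^2$ and a parameter $q^*\in Q$ for which the following hold with the criterion* (5.1).

(i) *The derivative $y'$ is continuous and has no zero on $Q$. In particular, $q^*$ is the only solution of* (ID).

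(ii) *For the weighted scheme, every sequence of solutions of* (ID$^N$) *converges to $q^*$.*

(iii) *For the fixed scheme of $\langle\cdot,\cdot\rangle_*$, some sequence of solutions of* (ID$^N$) *has a limit point different from $q^*$.*

*Proof.* *Step* 1: *an unstable parameter.* We claim that some $q_0\in\{0,\pm\frac12\}$ satisfies

$$\sup\{\langle A(q_0)w,w\rangle_*:\ w\in\mathcal P,\ |w|_*=1,\ w\perp_*Y\}=\infty \tag{5.2}$$

for every finite-dimensional $Y\subset\mathcal P$.

Otherwise, by adding three exceptional subspaces, we find one $Y$ for which all three suprema are finite. Let $\Pi$ be the $*$-orthogonal projection onto its orthogonal complement, and put $V(u,v)=\langle\Pi u,\Pi v\rangle_*$. The operators $A(q)(I-\Pi)$ are bounded, and $\Pi\mathcal P\subset\mathcal P$. Hence, for $q=0,\pm\frac12$ and $u\in\mathcal P$,

$$V(A(q)u,u)=\langle A(q)\Pi u,\Pi u\rangle_*+\langle A(q)(I-\Pi)u,\Pi u\rangle_*\le c|u|^2 .$$

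Thus $V$ is a nonzero Lyapunov form for $\{b/2\}$, contrary to Theorem 4.2.

*Step* 2: *the subspaces.* Start with $X^0=\{0\}$. Let $Y^N$ be the sum of $X^{N-1}$ and the trigonometric polynomials of degree at most $N$. Put $X^N=Y^N\oplus\operatorname{span}\{w\}$, where $w\in\mathcal P$, $w\perp_*Y^N$ and $|w|_*=1$.

For the fixed scheme, the trace of $A^N(q_0)$ is $\langle A(q_0)w,w\rangle_*$ plus a number independent of $w$. By (5.2), we can choose $w$ so that this trace exceeds $N\dim X^N$. Then $A^N(q_0)$ has an eigenvalue with real part greater than $N$, and

$$\|e^{tA^N(q_0)}P^N\|_*\ge e^{Nt}\qquad(t>0). \tag{5.3}$$

These spaces satisfy (A3).

*Step* 3: *the data.* For $t>0$, the map $q\mapsto T(t;q)$ is continuously differentiable in operator norm. To see this, use the contour integral for the semigroup on the rays $\lambda=1+\rho e^{\pm3\pi\mathrm i/4}$, $\rho\ge0$. On these rays the resolvent $R=(\lambda-A(q))^{-1}$ and the operator $\Delta R$ are uniformly bounded, and $\partial_qR=R\,b\Delta R$.

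Take provisionally $u_0=\cos x_1$ and $\psi=b\Delta u_0\ne0$. Duhamel's formula gives

$$y'(q)=\int_0^{t_1}\big\langle T(t_1-\tau;q)\,(b/a_q)\,T(\tau;q)\,a_q\Delta u_0,\ \psi\big\rangle\,d\tau .$$

The semigroups are uniformly bounded, and $|T(\tau;q)z-z|\le c\tau|\Delta z|$ for $z\in H^2$. They therefore tend to the identity as $\tau\to0$, uniformly in $q$ and on compact subsets of $L^2$. Hence $y'(q)/t_1\to|\psi|^2$ uniformly on $Q$ as $t_1\to0$. Fix $t_1$ so that $y'>0$ on $Q$. This property persists under small $L^2$ perturbations of $u_0$ and $\psi$.

Let $y^N(q)=\langle e^{t_1A^N(q)}P^Nu_0,\psi\rangle$ be the output of the fixed scheme. By (5.3) and two applications of the uniform boundedness principle, $y^N(q_0)$ is unbounded for a dense set of pairs $(u_0,\psi)$. Choose such a pair with $y'>0$. After replacing $\psi$ by $-\psi$ if necessary, we have $y^N(q_0)\to+\infty$ along a subsequence. Assertion (i) now holds for every $q^*$, and so does (ii), by Proposition 2.1.

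*Step* 4: *the estimates.* Since $y$ is strictly monotone and $q_0$ is an interior point, there are $q_1,q_2,q_3\in Q$ with

$$y(q_1)<y(q_2)<y(q_0)<y(q_3).$$

Suppose that (iii) fails for each of the choices $q^*=q_1,q_2,q_3$. Then, for each choice, all sequences of solutions of (ID$^N$) converge to $q^*$. We argue along the subsequence from Step 3.

If $\min_Qy^N\ge y(q_2)$ infinitely often, then for these $N$ a minimizer of $y^N$ solves (ID$^N$) for both $q^*=q_1$ and $q^*=q_2$. These minimizers would have two different limits. Thus $\min_Qy^N<y(q_2)<y^N(q_0)$ for large $N$.

By the intermediate value theorem there are points $p^N$ with $y^N(p^N)=y(q_2)$. They solve (ID$^N$) for $q^*=q_2$, so $p^N\to q_2$. A second application gives, for large $N$, points $\hat q^N$ between $p^N$ and $q_0$ with $y^N(\hat q^N)=y(q_3)$. These solve (ID$^N$) for $q^*=q_3$. But $q_0$ lies strictly between $q_2$ and $q_3$, so they cannot converge to $q_3$. This contradiction proves (iii). ∎

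## 6. Concluding remarks

For the periodic equation (1.1) in $L^2$, the parameter-dependent inner products of [2] can be replaced by a single one for every smooth finite-dimensional family of Zygmund coefficients satisfying (A1). Convergence is then retained on all subspaces satisfying (A3). Theorems 4.2 and 5.1 show that this statement fails after any relaxation of the Zygmund bound by a nondecreasing unbounded factor. They also show that $F^1_{r,\infty}$ cannot be replaced by $B^1_{r,\infty}$ for any finite $r$.

The subspaces in Theorem 5.1 depend on the inner product. The theorem rules out a convergence result valid for all admissible subspaces, but particular fixed schemes can still be stable. For example, take the usual $L^2$ projection onto a span of eigenfunctions of $\Delta$. Then $A^N=(P^Na_qP^N)\Delta$ is dissipative on $X^N$ for the uniformly equivalent inner product $\langle(P^Na_qP^N)^{-1}\cdot,\cdot\rangle$.

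The threshold also depends on the state space. The required regularity $1-s$ decreases as $s$ increases. At $s=1$ no regularity beyond (A1) is needed, because $\langle a_q\Delta u,u-\Delta u\rangle\le c|u|^2$.

We have treated convergence of the schemes only for $s=0$, and our necessary and sufficient condition covers only symmetric lacunary families. We do not have a characterization for arbitrary families, and we make no claim about the cost of computing with (3.1).
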